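# The price of a sector nonlinearity in single-loop control over erasure channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a discrete-time Lur'e system with a minimal single-input single-output linear part and a known nonlinearity, controlled and observed over Bernoulli erasure channels. Let $\varepsilon_{\rm lin}$ be the critical erasure probability of the worst constant gain in the sector. We prove that state feedback stabilizes every nonlinearity in the sector, in mean square, at any erasure probability below $\varepsilon_{\rm lin}/\tau^5$, where $\tau$ is the golden ratio. Thus the analogue of Aizerman's conjecture holds up to a factor that depends on neither the order of the plant nor the width of the sector. When the gain may depend on the state, the factor $\tau^5\approx11.09$ is optimal against all causal controllers. For static nonlinearities of the output, the optimal factor lies between $2$ and $\tau^5$. For static slope-restricted nonlinearities and observers with memoryless output injection, the optimal factor for observation is $3+2\sqrt2$. With acknowledgments, the controller and observer combine into a stabilizing output feedback.

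## I. Introduction

For a linear plant with one input, the effect of packet loss on mean square stabilization is understood exactly. Elia [1] showed that the critical erasure probability is the inverse square of the product of the moduli of the unstable eigenvalues. The same product, the Mahler measure, governs stabilization under a signal-to-noise constraint [2]. Control with and without acknowledgments is treated in [3], and filtering with intermittent measurements in [4], [5]. For uncertain linear plants, Chesi [6] studied the computation of the worst-case Mahler measure, and Okano and Ishii [7] bounded the admissible data rates and loss probabilities. For nonlinear plants, Diwadkar and Vaidya [8] and Vaidya and Elia [9] obtained necessary conditions for observation and incremental stabilization in terms of Lyapunov exponents.

The closest work is that of Diwadkar, Dasgupta and Vaidya [10]. They gave sufficient conditions for Lur'e systems through a stochastic Positive Real Lemma, and read them as a tradeoff between passivity and channel uncertainty. Their conditions come without a converse, and for a wide sector no channel satisfies them. This leaves open how much channel quality a nonlinearity really costs.

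The natural benchmark is the worst linear gain in the sector. In deterministic stability theory, the conjectures of Aizerman and Kalman assert that this benchmark is decisive. In discrete time they fail already in order two [11].

In this paper we show that, over erasure channels, the linear benchmark for a single loop is correct up to a universal factor. The factor is $\tau^5=(11+5\sqrt5)/2$ for control and $3+2\sqrt2$ for observation by memoryless output injection. The first is optimal for gains that may depend on the state. The second is optimal for every $C^1$ static nonlinearity whose slopes fill the sector. We also give a frequency integral that locates the critical Quality of Service (QoS) of such observers within an interval of length one. An example with two inputs shows that the single-input hypothesis cannot be dropped.

The upper bounds use spectral factorization and the Bernstein–Walsh inequality of potential theory [12]. The extremal plants for control are built from the four-point configuration of Aumann and Hart [13] and Tartar [14], which we transfer to Fourier series by a device of Bourgain [15].

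Section II contains the model and definitions. The results are stated and proved in Section III. Section IV gives examples and Section V concludes.

## II. Preliminaries

The plant is
$$x_{t+1}=Ax_t-B\phi_t+B\tilde u_t,\qquad y_t=Cx_t,\qquad \tilde u_t=\gamma_tu_t,\qquad \tilde y_t=\xi_ty_t, \tag{1}$$
where $x_t\in\mathbb R^N$ and $\phi_t$ is the output of the nonlinearity. A sector $[\alpha,\beta]$, with $\alpha<\beta$, is given.

**Assumption 1.** The signals $u_t,y_t,\phi_t$ are scalar, $(A,B)$ is controllable, and $(A,C)$ is observable.

**Assumption 2.** The variables $\gamma_t,\xi_t$, $t\ge0$, are mutually independent Bernoulli variables with means $p,q\in(0,1)$. The observer knows $\gamma_t$ and $\xi_t$ when it computes $\hat x_{t+1}$.

As in [10], the QoS of a channel is its squared mean divided by its variance. Hence
$$1+\mathcal Q_\gamma=\frac1{1-p},\qquad 1+\mathcal Q_\xi=\frac1{1-q}.$$
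A system is *mean square exponentially (MSE) stable* if there are $M<\infty$ and $\rho<1$ such that $E|x_t|^2\le M\rho^t|x_0|^2$ for all $t$ and all $x_0$.

**Definition 3.** A *sector nonlinearity* is a rule $\phi_t=k_ty_t$, where $k_t\in[\alpha,\beta]$ is a Borel function of $t$, of $x_0,\dots,x_t$, and possibly of auxiliary random variables independent of the channels. A *slope-restricted* nonlinearity is $\phi_t=\phi(y_t)$, where $\phi(0)=0$ and all difference quotients of $\phi$ lie in $[\alpha,\beta]$. It *fills the sector* if it is $C^1$ with $\inf\phi'=\alpha$ and $\sup\phi'=\beta$.

**Definition 4.** A *causal controller* chooses $u_t$ as a measurable function of $(x_s,k_s)_{s\le t}$, $(\gamma_s)_{s<t}$ and private random variables. The *critical QoS for control*, $\mathcal Q_c$, is the infimum of the $\mathcal Q\ge0$ such that, whenever $\mathcal Q_\gamma>\mathcal Q$, each sector nonlinearity admits a causal controller that makes (1) MSE stable.

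We write $\mathcal F_t$ for the $\sigma$-field generated by the past and by $x_t,k_t,u_t$. The variable $\gamma_t$ is independent of $\mathcal F_t$, and so is $\xi_t$.

**Definition 5.** For a static $\phi$, an *injection observer* is
$$\hat x_{t+1}=A\hat x_t-B\phi(\hat y_t)+B\tilde u_t+\xi_t\Psi(y_t,\hat y_t),\qquad \hat y_t=C\hat x_t, \tag{2}$$
where $\Psi$ is $C^1$ and $\Psi(y,y)=0$. It *converges* if the error $e_t=x_t-\hat x_t$ is MSE stable, with constants independent of $x_0$ and of the deterministic input sequence $\tilde u$. The *critical QoS for observation*, $\mathcal Q_o(\phi)$, is the infimum of the $\mathcal Q\ge0$ such that a convergent injection observer exists whenever $\mathcal Q_\xi>\mathcal Q$.

**Remark 6.** The form (2) includes the observers of [8] and [10]. Gains that depend on the erasure history can do better even for linear plants [5], and our lower bounds for observation do not cover them. Our lower bounds for control cover all causal controllers.

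Let $\int_{\mathbb T}$ denote the mean over the unit circle and $\|\cdot\|_2$ the corresponding norm. For $w\ge0$, let $\mathcal G(w)=\exp\int_{\mathbb T}\log w$. With $\chi_k(z)=\det(zI-A+kBC)$, define
$$\Lambda=\max_{k\in[\alpha,\beta]}\ \prod_{i=1}^N\max\{1,|\lambda_i(A-kBC)|^2\}=\max_{k\in[\alpha,\beta]}\mathcal G(|\chi_k|^2),$$
$$H=\max_{0\le s\le1}\mathcal G\big(s|\chi_\alpha|^2+(1-s)|\chi_\beta|^2\big).$$
The two expressions for $\Lambda$ agree by Jensen's formula. By [1], $\varepsilon_{\rm lin}=1/\Lambda$.

*Normalization.* Replace $A$ by $A-\frac{\alpha+\beta}2BC$ and then $C$ by $\frac{\beta-\alpha}2C$, transforming the nonlinearity accordingly. This preserves minimality and all the quantities above. From now on the sector is $[-1,1]$. Put
$$a(z)=\det(zI-A),\qquad b(z)=a(z)\,C(zI-A)^{-1}B.$$
These polynomials are coprime, $\chi_k=a+kb$, and
$$H=\max_{|\kappa|\le1}\mathcal G(w_\kappa),\qquad w_\kappa=|a|^2+2\kappa\operatorname{Re}(a\bar b)+|b|^2.$$
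Since $w_\kappa$ lies between $|a+b|^2$ and $|a-b|^2$, dominated convergence shows that $\mathcal G(w_\kappa)$ is continuous in $\kappa$.

We use two standard facts.

- **(F1)** (Fejér–Riesz.) A nonzero, nonnegative cosine polynomial $w$ of degree at most $N$ equals $\mathcal G(w)|d|^2$ on the circle, for a real monic $d$ of degree $N$ with zeros in the closed unit disc. If $w>0$, then $d$ is Schur stable.
- **(F2)** If $n,d$ are real and monic of degree $N$ and $d$ is Schur stable, then $n/d$ has mean one. Hence $\|n/d-1\|_2^2=\|n/d\|_2^2-1$.

## III. Main Results

Let $\tau=(1+\sqrt5)/2$.

**Theorem 7.** *Let Assumptions 1 and 2 hold.*

*(a) For control of all sector nonlinearities,*
$$\Lambda\le1+\mathcal Q_c\le\tau^5\Lambda,\qquad H-2\le\mathcal Q_c\le2(H-1).$$

*(b) For every $\phi$ that fills the sector,*
$$\Lambda\le1+\mathcal Q_o(\phi)\le(3+2\sqrt2)\Lambda,\qquad H-2\le\mathcal Q_o(\phi)\le H-1.$$

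*(c) Fix the sector and a $\phi$ that fills it. With suprema taken over all plants of all orders that satisfy Assumption 1,*
$$\sup\frac{1+\mathcal Q_c}{\Lambda}=\tau^5,\qquad \sup\frac{1+\mathcal Q_o(\phi)}{\Lambda}=3+2\sqrt2.$$

*(d) If $(1-p)\tau^5\Lambda<1$ and $(1-q)(3+2\sqrt2)\Lambda<1$, then for every slope-restricted $\phi$ an observer-based controller makes the closed loop MSE stable.*

In terms of the mean square capacity $\frac12\log_2(1+\mathcal Q)$ of [1], the nonlinearity costs less than $1.74$ bits per sample at the input and less than $1.28$ bits at the output. For linear plants the two problems are dual and have the same threshold. Part (c) shows that their worst-case thresholds differ in the nonlinear setting.

The proof has four steps and is assembled at the end of Section III-D.

1. Theorems 8–10 construct the observer and controller and combine them.
2. Lemma 12 compares their channel requirements with $\Lambda$.
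3. Lemma 13 and Theorem 14 give lower bounds for every plant.
4. Theorems 15 and 17 construct extremal plants.

### A. Observer, controller and separation

If $V$ is a positive definite quadratic form and $E[V(x_{t+1})\mid\mathcal F_t]\le V(x_t)-\delta|x_t|^2$ with $\delta>0$, then $EV(x_t)$ decays geometrically. Both designs use this criterion. Each overcompensates the nonlinearity when a packet arrives, so that the conditional mean of the dynamics is linear.

**Theorem 8.** *If $\mathcal Q_\xi>H-1$, there is $L\in\mathbb R^N$ such that, for every slope-restricted $\phi$, the observer (2) with*
$$\Psi(y,\hat y)=q^{-1}\big[L(y-\hat y)-B(\phi(y)-\phi(\hat y))\big] \tag{3}$$
*has MSE stable error, uniformly in $x_0$ and in the causal input.*

**Proof.** For $\delta_0>0$, let $\kappa_*$ maximize $\mathcal G(w_\kappa+\delta_0)$ over $[-1,1]$, and call the maximum $H_0$. By Dini's theorem $H_0\to H$ as $\delta_0\downarrow0$. Fix $\delta_0$ with $H_0<1+\mathcal Q_\xi$. By (F1), $w_{\kappa_*}+\delta_0=H_0|d|^2$ with $d$ Schur stable.

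At $\kappa_*$, the derivative of $\int_{\mathbb T}\log(w_\kappa+\delta_0)$ toward either endpoint is nonpositive. Therefore
$$\int_{\mathbb T}\frac{|a\pm b|^2+\delta_0}{w_{\kappa_*}+\delta_0}\le1.$$
By convexity, $\|(a+kb)/d\|_2^2\le H_0$ for all $|k|\le1$.

Choose $L$ so that $F=A-LC$ has characteristic polynomial $d$. Then $C(zI-F)^{-1}L=1-a/d$ and $C(zI-F)^{-1}B=b/d$. Let $P_\delta$ solve $P_\delta=F'P_\delta F+C'C+\delta I$. Parseval's identity and (F2) give
$$(L-kB)'P_0(L-kB)=\|1-(a+kb)/d\|_2^2\le H_0-1<\mathcal Q_\xi.$$
Fix $\delta>0$ so small that $P=P_\delta$ satisfies $(L-kB)'P(L-kB)\le\mathcal Q_\xi$ for all $|k|\le1$.

Write $\phi(y_t)-\phi(\hat y_t)=k_tCe_t$, where now $k_t\in[-1,1]$ is a difference quotient. Then
$$e_{t+1}=Fe_t+(1-\xi_t/q)(L-k_tB)Ce_t.$$
The factor $1-\xi_t/q$ has mean zero and variance $1/\mathcal Q_\xi$. Hence
$$E[e_{t+1}'Pe_{t+1}\mid\mathcal F_t]\le e_t'F'PFe_t+(Ce_t)^2=e_t'Pe_t-\delta|e_t|^2.\qquad\blacksquare$$

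For $c>0$ define
$$J(c)=(1+c^{-1})\big[\mathcal G(|a|^2+c|b|^2)-1\big].$$

**Theorem 9.** *If $\mathcal Q_\gamma>J(c)$ for some $c>0$, there is a row vector $K$ such that*
$$u_t=p^{-1}(Kx_t+\phi_t) \tag{4}$$
*makes (1) MSE stable for every sector nonlinearity.*

**Proof.** Coprimeness and (F1) give $|a|^2+c|b|^2=\mathcal G(|a|^2+c|b|^2)|d|^2$ with $d$ Schur stable. Choose $K$ so that $F=A+BK$ has characteristic polynomial $d$. Then $K(zI-F)^{-1}B=a/d-1$ and $C(zI-F)^{-1}B=b/d$. Let
$$P_\delta=F'P_\delta F+(1+c^{-1})K'K+(1+c)C'C+\delta I.$$
By (F2),
$$B'P_0B=(1+c^{-1})\big(\|a/d\|_2^2-1+c\|b/d\|_2^2\big)=J(c).$$
Fix $\delta>0$ such that $P=P_\delta$ satisfies $B'PB\le\mathcal Q_\gamma$. The closed loop is
$$x_{t+1}=Fx_t+(\gamma_t/p-1)B(Kx_t+\phi_t).$$
Since $(Kx_t+\phi_t)^2\le(1+c^{-1})(Kx_t)^2+(1+c)y_t^2$, we obtain
$$E[x_{t+1}'Px_{t+1}\mid\mathcal F_t]\le x_t'F'PFx_t+(Kx_t+\phi_t)^2\le x_t'Px_t-\delta|x_t|^2.\qquad\blacksquare$$

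The next statement is an instance of the separation principle of [10]. We include a short proof.

**Theorem 10.** *Let $\phi$ be slope-restricted, $\mathcal Q_\gamma>J(c)$ and $\mathcal Q_\xi>H-1$. With the observer (2)–(3) and $u_t=p^{-1}(K\hat x_t+\phi(\hat y_t))$, the pair $(x_t,e_t)$ is MSE stable.*

**Proof.** This input differs from (4) by at most a constant times $|e_t|$. With $P$ from Theorem 9, put $r_t=(E\,x_t'Px_t)^{1/2}$. Minkowski's inequality gives $r_{t+1}\le\rho r_t+M(E|e_t|^2)^{1/2}$ for some $\rho<1$ and $M<\infty$. The last term decays geometrically by Theorem 8, and the claim follows by iteration. $\blacksquare$

**Remark 11.** Put $g_0=\mathcal G(|a|^2+|b|^2)$. In a single loop with $D_1=D_2$, the normalized control Riccati equation of [10] has unit weights. The return difference identity then gives $1+B'P^*B=g_0>1$, and likewise for the dual equation. The conditions of [10] become
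$$g_0<2,\qquad \min(\mathcal Q_\gamma,\mathcal Q_\xi)>\frac{2(g_0-1)}{2-g_0}.$$
Theorem 10 needs only $\min(\mathcal Q_\gamma,\mathcal Q_\xi)>2(g_0-1)$, with no restriction on $g_0$. Indeed $J(1)=2(g_0-1)$, and with $d$ from Theorem 9, Jensen's inequality gives $H-1\le\max_\pm\|a/d-1\pm b/d\|_2^2\le J(1)$.

### B. Comparison with constant gains

For $|v|<1$, let $\nu_v$ be the law of $\cos\theta$ when $e^{i\theta}$ is distributed according to the Poisson kernel at $v$. Every $z\in\mathbb C$ can be written $z=(r+r^{-1})/2$ with $|r|\ge1$. Then
$$|z-\cos\theta|=\frac{|r-e^{i\theta}|\,|\bar r-e^{i\theta}|}{2|r|},$$
and Poisson's formula gives
$$\exp\int\log|z-k|\,d\nu_v(k)=\frac{|r-v|\,|\bar r-v|}{2|r|}. \tag{5}$$

**Lemma 12.** *We have $H\le(3+2\sqrt2)\Lambda$ and $1+J(1/\tau)\le\tau^5\Lambda-\tau$.*

**Proof.** Let $s=(v+v^{-1})/2$ with $0<|v|<1$. Every $s\in\mathbb C\setminus[-1,1]$ has this form. We have
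$$|z-s|=\frac{|r-v|\,|rv-1|}{2|r||v|},\qquad |\bar r-v|^2-|rv-1|^2=(|r|^2-1)(1-|v|^2)\ge0.$$
Together with (5), this gives the Bernstein–Walsh type inequality
$$|z-s|\le|v|^{-1}\exp\int\log|z-k|\,d\nu_v(k)\qquad(z\in\mathbb C).$$
The right side is unchanged by conjugating $z$, so it also bounds $|z-\bar s|$. Substituting $z=-a/b$, we get almost everywhere on the circle
$$\log\frac{|a+sb|^2+|a+\bar sb|^2}2\le\log|v|^{-2}+\int\log|a+kb|^2\,d\nu_v(k).$$
The integrand on the right is bounded above, so we may integrate over the circle and exchange the integrals. This yields
$$\mathcal G\big(|a|^2+2\operatorname{Re}s\,\operatorname{Re}(a\bar b)+|s|^2|b|^2\big)\le|v|^{-2}\Lambda. \tag{6}$$

For $|\kappa|<1$ take $s=\kappa+i\sqrt{1-\kappa^2}$. Then $1=|s|\ge(|v|^{-1}-|v|)/2$, so $|v|^{-1}\le1+\sqrt2$. Thus $\mathcal G(w_\kappa)\le(3+2\sqrt2)\Lambda$, and the cases $\kappa=\pm1$ are immediate.

Next take $s=i\sqrt c$, for which $|v|^{-1}=\sqrt c+\sqrt{1+c}$. At $c=1/\tau$ we have $|v|^{-2}=\tau^3$ and $1+c^{-1}=\tau^2$. Hence $1+J(1/\tau)\le1+\tau^2(\tau^3\Lambda-1)=\tau^5\Lambda-\tau$. $\blacksquare$

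### C. Lower bounds for every plant

Write $a(z)=z^N+\sum_{j=1}^Na_jz^{N-j}$ and $b(z)=\sum_{j=1}^Nb_jz^{N-j}$. In controllable canonical coordinates, $x_t=(\zeta_{t-1},\dots,\zeta_{t-N})'$ and, for $t\ge0$,
$$\zeta_t=-U_t-k_ty_t+\gamma_tu_t,\qquad U_t=\sum_{j=1}^Na_j\zeta_{t-j},\qquad y_t=\sum_{j=1}^Nb_j\zeta_{t-j}. \tag{7}$$
The initial state $x_0=B$ corresponds to $\zeta_{-1}=1$ and $\zeta_t=0$ for $t<-1$.

**Lemma 13.** *Let the gains $k_t$ be i.i.d. with law $\pi$ on $[-1,1]$, and put $w=\int|a+kb|^2d\pi(k)$. If a causal controller achieves $\sum_tE|x_t|^2<\infty$ from $x_0=B$, then $\mathcal G(w)<2+\mathcal Q_\gamma$. If $\pi$ is a point mass, then $\mathcal G(w)<1+\mathcal Q_\gamma$.*

**Proof.** For $t\ge0$ let $\bar\zeta_t=E[\zeta_t\mid\zeta_s,\ s<t]$ and $\iota_t=\zeta_t-\bar\zeta_t$. Put $I=\sum_{t\ge0}E\iota_t^2<\infty$ and
$$D_t=\int E(\zeta_t+U_t+ky_t)^2\,d\pi(k).$$
Factor $w=\mathcal G(w)|d|^2$ by (F1), with $d=z^N+\sum_jd_jz^{N-j}$. Parseval's identity and the orthogonality of $\iota_t$ to the past give
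$$1+\sum_{t\ge0}D_t=\mathcal G(w)\sum_{t\ge-1}E\Big(\zeta_t+\sum_{j=1}^Nd_j\zeta_{t-j}\Big)^2\ge\mathcal G(w)(1+I). \tag{8}$$

Let $V_t=\bar\zeta_t+U_t+k_ty_t$. Since $k_t$ is independent of $(\zeta_s)_{s<t}$, we have $D_t=E\iota_t^2+EV_t^2$. On the event $\{\gamma_t=0\}$, which is independent of $V_t$, we have $\iota_t=-V_t$. Hence $(1-p)EV_t^2\le E\iota_t^2$ and $D_t\le(2+\mathcal Q_\gamma)E\iota_t^2$. By (8),
$$\mathcal G(w)\le\frac{1+(2+\mathcal Q_\gamma)I}{1+I}<2+\mathcal Q_\gamma.$$

If $\pi$ is a point mass, then $D_t=E(\gamma_tu_t)^2=(1+\mathcal Q_\gamma)\operatorname{Var}(\gamma_t)Eu_t^2$. Moreover $\iota_t$ is the sum of $(\gamma_t-E\gamma_t)u_t$ and an $\mathcal F_t$-measurable variable. Thus $D_t\le(1+\mathcal Q_\gamma)E\iota_t^2$, and (8) gives the second claim. $\blacksquare$

The point mass case is the necessary condition of [1].

**Theorem 14.** *Both $\mathcal Q_c$ and, for every $\phi$ that fills the sector, $\mathcal Q_o(\phi)$ are at least $\max\{\Lambda-1,\ H-2\}$.*

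**Proof.** For $\mathcal Q_c$, apply Lemma 13 to point masses and to laws on $\{-1,1\}$.

Now suppose that an injection observer converges. Every output sequence can be produced by some $x_0$ and some input $\tilde u$. Indeed, if the relative degree is $n$, then $x_0$ assigns $y_0,\dots,y_{n-1}$ freely, and the inputs assign the later values.

Fix an output sequence and let $e_0\to0$ along a ray. Only finitely many erasure patterns occur up to time $t$, so the MSE bound passes to the linearized error:
$$E|M_{t-1}\cdots M_0e|^2\le M\rho^t|e|^2,\qquad M_t=A-\phi'(y_t)BC+\xi_t\,\partial_2\Psi(y_t,y_t)\,C.$$
The bound is uniform, so it survives averaging over i.i.d. outputs $y_t\in\{y^-,y^+\}$, independent of $\xi$, where $\phi'(y^-)<\phi'(y^+)$. The matrices $M_t$ are then i.i.d. Therefore $M_{t-1}'\cdots M_0'$ has the same expected squared Frobenius norm as $M_{t-1}\cdots M_0$, and $x_{t+1}=M_t'x_t$ is MSE stable.

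This is a closed loop of the plant $(A',C',B')$, with gains $k_t=\phi'(y_t)$, input channel $\xi_t$, and a causal controller. That plant has the same polynomials $a,b$. By Lemma 13,
$$\mathcal G\big(s|a+\phi'(y^-)b|^2+(1-s)|a+\phi'(y^+)b|^2\big)<2+\mathcal Q_\xi\qquad(0<s<1).$$
Let $\phi'(y^\pm)\to\pm1$. The argument of $\mathcal G$ converges uniformly to a function that is strictly positive, by coprimeness. Hence $\mathcal G(w_\kappa)\le2+\mathcal Q_\xi$ for $|\kappa|<1$, and continuity gives $H\le2+\mathcal Q_\xi$.

The same argument with constant outputs gives $\Lambda\le1+\mathcal Q_\xi$, because $\phi'$ takes every value in $(-1,1)$ and the eigenvalues of $A-kBC$ are continuous in $k$. $\blacksquare$

### D. Extremal plants

Let $\nu=\nu_0$ be the arcsine law on $[-1,1]$. By (5), for $|k|\le1$ and $c>0$,
$$\exp\int\log(z+k)^2\,d\nu(z)=\tfrac14,\qquad \exp\int\log(z^2+c)\,d\nu(z)=\tfrac14\big(\sqrt c+\sqrt{1+c}\big)^2. \tag{9}$$

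**Theorem 15.** *Let $a=z^3+R(z^2+1)/2$ and $b=Rz$, and let $\phi$ fill the sector. Then $(1+\mathcal Q_o(\phi))/\Lambda\to3+2\sqrt2$ as $R\to\infty$.*

**Proof.** The polynomials are coprime, and $|a+kb|/R\le|\cos\omega+k|+1/R$ at $z=e^{i\omega}$. By (9) and Dini's theorem, $\limsup\Lambda/R^2\le1/4$. Also $w_0/R^2\to1+\cos^2\omega$ uniformly, so $\liminf H/R^2\ge(3+2\sqrt2)/4$. Theorem 14 gives the lower limit. Theorem 8 and Lemma 12 give the upper limit. $\blacksquare$

For control, two requirements must be met together. The ratio $a/b$ should have nearly the arcsine law on the circle, so that (6) is tight. The coefficients of $a$ and $b$ should have nearly proportional moduli, so that the estimate in Theorem 9 is tight. The next lemma reconciles them.

In the rest of this subsection $c=1/\tau$, so that $c(1+c)=1$.

**Lemma 16.** *For every $\delta>0$ there are $\delta'>0$ and nonzero real sequences $(X_j)_{j=1}^N$, $(Y_j)_{j=1}^N$, with $(X_N,Y_N)\ne(0,0)$, whose transforms $\hat X=\sum_jX_je^{-ij\omega}$ and $\hat Y=\sum_jY_je^{-ij\omega}$ satisfy:*

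*(i) $\big|\,|\hat X|^2/c+|\hat Y|^2-1\big|\le\delta$ for all $\omega$;*

*(ii) $\sum_jm_j^2\le c+\delta$, where $m_j=\max\{|X_j|/c,\ |Y_j|\}$;*

*(iii) $\mathcal G\big((|\hat X+k\hat Y|+\delta')^2\big)\le\tau^{-4}+\delta$ for all $|k|\le1$.*

**Proof.** *Step 1: the target law.* On $[-1,1]$ define
$$f(z)=\frac{z+c}{2\sqrt{c(z^2+c)}},\qquad g(z)=\frac{z-c}{2\sqrt{c(z^2+c)}}.$$
Then $f-g=\sqrt{c/(z^2+c)}$ and $c(f+g)=z(f-g)$, so
$$c(f+g)^2+(f-g)^2=1. \tag{10}$$
Since $\int(z^2+c)^{-1}d\nu=(c(1+c))^{-1/2}=1$, we find
$$\int(f-g)^2d\nu=\int(f+g)^2d\nu=c,\qquad \int fg\,d\nu=0. \tag{11}$$
By (9), for every $|k|\le1$,
$$\exp\int\log\big(c(f+g)+k(f-g)\big)^2d\nu=c/\tau^3=\tau^{-4}. \tag{12}$$

*Step 2: a walk along coordinate directions.* The derivatives $f'$ and $g'$ are positive multiples of $1-z$ and $1+z$, so both functions increase. Also $g(0)=-1/2$ and $g(1)=(1-c)/2<1/2$. Fix $z_1\in I_1=(c,1)$ and $z_2\in I_2=(-c,0)$, and write
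$$(f,g)(z_1)=(f_1,g_1),\qquad (f,g)(z_2)=(f_2,-g_2).$$
Then $f_1>f_2>0$ and $g_2>g_1>0$.

Consider a walk in the plane that starts at the origin and makes the following moves, with signs matched within each row.

| From | To one of |
|---|---|
| $(0,0)$ | $(f_2,0),\ (-f_2,0)$ |
| $\pm(f_2,0)$ | $\pm(f_2,g_1),\ \pm(f_2,-g_1)$ |
| $\pm(f_2,g_1)$ | $\pm(f_1,g_1),\ \pm(-f_2,g_1)$ |
| $\pm(f_2,-g_1)$ | $\pm(f_2,-g_2),\ \pm(f_2,g_1)$ |

Each starting point lies strictly between its two successors. We use the probabilities that preserve the mean. The walk stops at $\pm(f_1,g_1)$ or $\pm(f_2,-g_2)$, and it stops almost surely.

Only one coordinate changes at each move, so the product of the coordinates is a bounded martingale. Put $h=|fg|$. It follows that the walk stops at $\pm(f_1,g_1)$ with probability $h(z_2)/(h(z_1)+h(z_2))$.

The function $fg$ is even, positive on $I_1$ and negative on $I_2$. By (11), $\int_{I_1}h\,d\nu=\int_{I_2}h\,d\nu=:h_0$. Draw $(z_1,z_2)\in I_1\times I_2$ with density $2(h(z_1)+h(z_2))/h_0$ relative to $\nu\otimes\nu$. This is a probability density because $\nu(I_1)+\nu(I_2)=1/2$. The walk then stops at $\pm(f,g)(Z)$, where the law of $Z$ is $2\nu$ restricted to $I_1\cup I_2$.

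With probability $1/2$, reflect the whole walk by $(s,t)\mapsto(-t,-s)$. Since $(f,g)(-z)=(-g(z),-f(z))$, the terminal point is now
$$(\mathbf f,\mathbf g)=\pm(f,g)(Z),\qquad Z\sim\nu.$$

*Step 3: disjoint spectra.* Insert waiting steps so that the first coordinate moves only at odd steps and the second only at even steps. Realize the walk on the infinite torus, with coordinates $\omega_0,\omega_1,\ldots\in[-\pi,\pi]$. Use $|\omega_0|$ to draw $(z_1,z_2)$ and the reflection, and $|\omega_l|$ to make step $l$.

The increment at step $l$ depends only on $\omega_0,\dots,\omega_l$ and has mean zero in $\omega_l$. Each of its Fourier frequencies therefore has its last nonzero entry in position $l$. The sums of increments converge in $L^2$, so $\mathbf f$ and $\mathbf g$ have disjoint Fourier supports. Both are real and even, so their Fourier coefficients are real.

Put $\mathbf X=c(\mathbf f+\mathbf g)$ and $\mathbf Y=\mathbf f-\mathbf g$, and consider (i)–(iii) on the infinite torus.

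- Property (i) holds with no error, by (10).
- The sum in (ii) equals $E(\mathbf f^2+\mathbf g^2)=c$, by disjointness and (11).
- Property (iii) holds with $\delta/2$ in place of $\delta$ for some $\delta'>0$, by (12) and Dini's theorem.

Fix this $\delta'$.

*Step 4: passage to one variable.* The left sides of (ii) and (iii) are continuous functions of $(\mathbf X,\mathbf Y)\in L^2\times L^2$, uniformly in $k$. Write $(\mathbf X,\mathbf Y)=(\sqrt c\sin\psi,\cos\psi)$ with $\psi$ bounded, real and even. Approximate $\psi$ in $L^2$ by a real even trigonometric polynomial $\tilde\psi$ in finitely many variables. Then approximate $\sqrt c\sin\tilde\psi$ and $\cos\tilde\psi$ uniformly by real even trigonometric polynomials. This gives nonzero polynomials with real coefficients that satisfy (i)–(iii) strictly on a finite-dimensional torus.

Substitute $\omega_l=D^l\omega$ for a large integer $D$. Property (i) is preserved. For large $D$ distinct frequencies stay distinct, so (ii) is preserved. Each fixed nontrivial character has mean zero after the substitution once $D$ is large. Hence the means of continuous functions converge to their torus means as $D\to\infty$, uniformly on compact families. This gives (iii) for large $D$.

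Finally, shift both coefficient sequences by the same amount, so that their supports lie in the positive integers. Let $N$ be the last index at which either is nonzero. $\blacksquare$

**Theorem 17.** *For every $\theta<\tau^5$ there are a plant satisfying Assumption 1, a state-dependent gain $k_t=k(x_t)\in\{-1,1\}$, and an erasure channel with $1+\mathcal Q_\gamma>\theta\Lambda$, such that no causal controller achieves $\sum_tE|x_t|^2<\infty$ from $x_0=B$.*

**Proof.** Fix $\delta\le1/2$ and take $X,Y$ from Lemma 16. In (7) let $a_j=RX_j$ and $b_j=RY_j$. The zeros of $b$ do not depend on $R>0$. Since $(X_N,Y_N)\ne(0,0)$, each of them is a zero of $a$ for at most one $R$. Thus the plant is minimal for large $R$. By (iii), for $R\ge1/\delta'$,
$$\Lambda\le R^2(\tau^{-4}+\delta). \tag{13}$$

Let $k_t=1$ if $U_ty_t\ge0$, and $k_t=-1$ otherwise. Put $\varepsilon=1-p$. For processes indexed by $\mathbb Z$, write $\langle\zeta,\eta\rangle=\sum_tE\zeta_t\eta_t$, with norm $\|\cdot\|$, and let $*$ denote convolution.

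Suppose that a causal controller gives $\|\zeta\|<\infty$. Define
$$T_t=|(X*\zeta)_t|+|(Y*\zeta)_t|,\qquad \eta_t=(1-\gamma_t)\zeta_t\quad(t\ge0),$$
with $T_t=\eta_t=0$ for $t<0$. The choice of $k_t$ gives $|\eta_t|=(1-\gamma_t)RT_t$. Therefore
$$\langle\zeta,\eta\rangle=\|\eta\|^2=\varepsilon R^2\|T\|^2. \tag{14}$$
By (i) and Parseval's identity,
$$(1-\delta)\|\zeta\|^2\le\|X*\zeta\|^2/c+\|Y*\zeta\|^2\le\|T\|^2/c,$$
so $0<\|\zeta\|\le2\|T\|$. Using (i) again,
$$\langle\zeta,\eta\rangle-\delta\|\zeta\|\|\eta\|\le\frac1c\langle X*\zeta,X*\eta\rangle+\langle Y*\zeta,Y*\eta\rangle\le\|T\|\,\big\|m*|\eta|\big\|. \tag{15}$$

For $s<t$, the variable $\gamma_t$ is independent of $\eta_s$. By the Cauchy–Schwarz inequality,
$$E|\eta_s\eta_t|=E\big[(1-\gamma_t)|\eta_s|\cdot|\eta_t|\big]\le\sqrt\varepsilon\,(E\eta_s^2)^{1/2}(E\eta_t^2)^{1/2}.$$
Expanding the square and using (ii), we obtain
$$\big\|m*|\eta|\big\|^2\le\big(c+\delta+\sqrt\varepsilon\,\bar m^2\big)\|\eta\|^2,\qquad \bar m=\sum_jm_j.$$
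Insert this and (14) in (15), and divide by $\|T\|\|\eta\|$:
$$R\sqrt\varepsilon\le2\delta+\big(c+\delta+\sqrt\varepsilon\,\bar m^2\big)^{1/2}. \tag{16}$$

Now choose $\varepsilon=(3\delta+\sqrt{c+\delta})^2/R^2$. Since $\bar m$ does not depend on $R$, inequality (16) fails for large $R$, and no such controller exists. By (13),
$$\frac{1+\mathcal Q_\gamma}{\Lambda}=\frac1{\varepsilon\Lambda}\ge\frac1{(3\delta+\sqrt{c+\delta})^2(\tau^{-4}+\delta)}.$$
The right side tends to $\tau^4/c=\tau^5$ as $\delta\to0$. $\blacksquare$

**Proof of Theorem 7.** The lower bounds in (a) and (b) are Theorem 14. Theorems 8 and 9 give $\mathcal Q_o(\phi)\le H-1$ and $\mathcal Q_c\le\inf_{c>0}J(c)$. The remaining upper bounds follow from Lemma 12 and from $J(1)=2(\mathcal G(w_0)-1)\le2(H-1)$. Part (c) follows from these bounds and Theorems 15 and 17. Part (d) follows from Theorem 10 and Lemma 12. $\blacksquare$

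### E. General multiplicative uncertainty at the input

**Theorem 18.** *Let Assumption 1 hold, and let the $\gamma_t$ be i.i.d. real variables with mean $\mu\ne0$ and variance $\sigma^2\in(0,\infty)$. For every sector nonlinearity to be MSE stabilizable by a causal controller, $1+\mu^2/\sigma^2>\Lambda$ is necessary and $1+\mu^2/\sigma^2>\tau^5\Lambda-\tau$ is sufficient.*

**Proof.** The proof of Theorem 9, with $p$ replaced by $\mu$, uses only the mean and variance of $\gamma_t$. So does the point mass case of Lemma 13. Combine these with Lemma 12. $\blacksquare$

## IV. Examples

**A first-order plant.** Let $a=z$ and $b=R$, with $R>1$. Then $\Lambda=R^2$ and $H=g_0=1+R^2$, so the conditions of [10] hold for no channel. The control $u_t=\phi_t$ resets the state to zero when a packet arrives, and an erasure multiplies $|x_t|$ by at most $R$. The injection $\Psi=-B(\phi(y)-\phi(\hat y))$ does the same for the error. Hence, for $\phi$ filling the sector,
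$$\mathcal Q_c=\mathcal Q_o(\phi)=R^2-1=H-2.$$
The lower bounds in Theorem 7 are therefore attained.

**A smooth static nonlinearity that costs a factor of two.** For $R>1$ let
$$a=z^2-\tfrac R2(z+1),\qquad b=\tfrac R2(z-1),\qquad \phi(y)=1-\sqrt{1+y^2}.$$
This $\phi$ fills $[-1,1]$. Since $a+b=z^2-R$ and $a-b=z^2-Rz$, the plant is minimal, and Jensen's inequality gives $R^2\le\Lambda\le H\le R^2+1$.

At an erasure, (7) gives $\zeta_t\ge R\max(\zeta_{t-1},\zeta_{t-2})-1$. Start from $\zeta_{-1}=1+1/(R-1)$. If the word $\gamma_0\cdots\gamma_t$ is a concatenation of $n$ blocks, each equal to $0$ or $10$, then $\zeta_t\ge R^n+1/(R-1)$ whatever the controller does. Each word has at most one such decomposition. With $\varepsilon=1-p$, it follows that
$$\sum_{t\ge0}E\zeta_t^2\ge\sum_{n\ge1}\big(\varepsilon(2-\varepsilon)R^2\big)^n.$$
This diverges for $\varepsilon=1/(2R^2-1)$, that is, for $\mathcal Q_\gamma=2R^2-2$.

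Letting $R\to\infty$ shows that the factor $2$ in $\mathcal Q_c\le2(H-1)$ is optimal even for smooth static nonlinearities. It also shows that, for this class, the best constant in place of $\tau^5$ is at least $2$.

**No universal constant for two inputs.** Let $R>1$, and let two inputs share one erasure channel:
$$\zeta_t=R(\zeta_{t-2}+v_{t-1}-k_tv_{t-2})+\gamma_tu^1_t,\qquad v_t=\gamma_tu^2_t,\qquad |k_t|\le1.$$
For a constant gain $k$, put
$$S_t=(\zeta_{t-2}-kv_{t-2}+v_{t-1},\ \ \zeta_{t-1}-kv_{t-1}).$$
Then $S_{t+1}=\big(S_t^{(2)}+\gamma_tu_t^2,\ RS_t^{(1)}+\gamma_t(u_t^1-ku_t^2)\big)$. One received packet can set $S$ to zero, while two erasures multiply it by $R$. Under this control $|\zeta_t|+|v_t|\le{\rm const}\cdot|S_t|$. So every constant gain is stabilizable when $\varepsilon R<1$.

Now let $k_t=\pm1$ maximize $|\zeta_{t-2}+v_{t-1}-k_tv_{t-2}|$. Start from $\zeta_{-1}=1$, with all other past values zero. In the norm used for Theorem 17, any stabilizing controller would give
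$$\|\zeta\|^2\ge\varepsilon R^2\big((\|\zeta\|-\|v\|)^2+\|v\|^2\big)\ge\tfrac12\varepsilon R^2\|\zeta\|^2.$$
Thus $\varepsilon\le2/R^2$ is necessary. The ratio of the linear to the nonlinear critical erasure probability is at least $R/2$, which is unbounded.

## V. Conclusion

For a minimal single-loop Lur'e system with a known nonlinearity, the worst linear gain in the sector determines the tolerable erasure probability up to a universal factor. The optimal factor is $\tau^5$ for control of general sector nonlinearities, and $3+2\sqrt2$ for observation of slope-restricted ones by memoryless output injection. The extremal gain in Theorem 17 depends on the whole state. If the nonlinearity must be a static function of the output, the optimal factor for control lies in $[2,\tau^5]$, and we have not determined it.
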